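# The strong formulation is almost tight for minimum $k$-cut once $k$ terminals are fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong formulation of Chopra and Shim for the graph partition problem is tight on trees, but it can have fractional extreme points once the graph has a cycle. We study it on arbitrary graphs with nonnegative edge weights, with one node, a terminal, fixed in each of the $k$ clusters. We show that its LP value is at least the weight of some partition into $k-O(k^{23/24})$ nonempty clusters. This partition need not separate the terminals. The statement is false without the generalized arc inequalities. We also show that a branching tree with $k^{O(k)}$ leaves raises the LP bound to at least the weight of a minimum $k$-cut.

Suppose that one node of each cluster of a minimum $k$-cut is given. It follows that a $(1+\varepsilon)$-approximate $k$-cut can be found in time $f(\varepsilon)$ times a polynomial, with $k$ part of the input. A minimum $k$-cut can then be found in time $k^{O(k)}$ times a polynomial.

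*Keywords:* integer programming; graph partition problem; minimum $k$-cut; multiway cut; generalized arc inequalities; branch and bound; approximation scheme

## 1 Introduction

Let $G=(V,E)$ be a graph with edge weights $c_e\ge 0$, and let $2\le k\le |V|$. The weight $c(\Pi)$ of a partition $\Pi$ of $V$ is the total weight of the edges joining different clusters. Clusters are nonempty, and $|\Pi|$ is their number. A partition with $j$ clusters is a *$j$-cut*, and $\lambda_j$ is the least weight of a $j$-cut. Given distinct *terminals* $S=(s_1,\dots,s_k)$, a *multiway cut* is a $k$-cut with one terminal in each cluster. Its least weight is denoted by $\mu(S)$. Thus $\lambda_k=\min_S\mu(S)$.

Goldschmidt and Hochbaum [9] showed that minimum $k$-cut is polynomially solvable for fixed $k$. Later algorithms take time about $n^k$ [10] and $n^{k-1}$ [16] on $n$ nodes. The problem is W[1]-hard in $k$ [8]. It has a 2-approximation [14], and this factor is optimal under the Small Set Expansion Hypothesis [13]. Its spanning tree relaxation has integrality gap $2-2/n$ [4]. An approximation scheme is known whose running time is exponential in $k$ [12]. Multiway cut is APX-hard already for three terminals [7].

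Chopra and Rao [5] formulated graph partitioning with variables $x_{vi}$, indicating that node $v$ has *label* $i\in K=\{1,\dots,k\}$, and $y_{uv}$, indicating that edge $uv$ is not cut. Chopra and Shim [6] strengthened their system to

$$(x,y)\ge0,\qquad \sum_{i\in K}x_{vi}=1\qquad (v\in V), \tag{1}$$

$$x_{ui}+x_{vi}-y_{uv}\le1\qquad (uv\in E,\ i\in K), \tag{2}$$

$$\pm\sum_{i\in I}(x_{ui}-x_{vi})+y_{uv}\le1\qquad (uv\in E,\ I\subset K). \tag{3}$$

The original system has the *generalized arc inequalities* (3) only for $|I|=1$. Chopra and Shim proved that (1)–(3) has a compact extended formulation and is integral on trees. They also gave a fractional extreme point on a triangle.

Let $LP(S)$ be the minimum of $\sum_e c_e(1-y_e)$ subject to (1)–(3) and $x_{s_ii}=1$ for $i\in K$. This is the multiway cut relaxation of Călinescu, Karloff and Rabani [1]. Its integrality gap is at least $1.2325$ [2], so every rounding that separates the terminals loses a constant factor in the worst case.

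In this paper we round to partitions that need not separate the terminals. Below, "poly" is a polynomial in the input size whose degree is independent of $k$ and $\varepsilon$. In algorithmic statements the weights are integers, and all algorithms are deterministic. For every graph, every $c\ge0$ and every $S$ we prove the following.

- There is a $j\ge k-O(k^{23/24})$ with $\lambda_j\le LP(S)$ (Theorem 3).
- A branching tree with $k^{O(k)}$ leaves has LP value at least $\lambda_k$ at every leaf. A $k$-cut of weight at most $\mu(S)$ can be found in time $k^{O(k)}\,\mathrm{poly}$ (Theorem 8).
- A $k$-cut of weight at most $(1+\varepsilon)\mu(S)$ can be found in time $f(\varepsilon)\,\mathrm{poly}$ (Theorem 14).

If some minimum $k$-cut separates the terminals, then $\mu(S)=\lambda_k$. In that case

$$\lambda_{k-o(k)}\le LP(S)\le\lambda_k,$$

and the two algorithms solve minimum $k$-cut exactly and approximately. Some loss in the number of clusters is unavoidable in the first result, and the generalized arc inequalities are essential to it.

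**Proposition 1.** *(a) For every $k\ge3$ there is an instance with $LP(S)<\lambda_k$.*

*(b) For every even $k\ge4$ there is an instance in which the Chopra–Rao relaxation with fixed terminals has value less than $\lambda_j$ for all $j\ge 3k/4+1$.*

*Proof.* (a) We use an example from [1]. Take a hexagon $s_1u_1s_2u_2s_3u_3$ with weights 2, a triangle $u_1u_2u_3$ with weights 1, and $k-3$ isolated terminals. Dividing each $u_i$ equally between its two adjacent terminals gives value $15/2$. Every $k$-cut cuts at least four hexagon edges, or three hexagon edges and at least two triangle edges. So $\lambda_k\ge8$.

(b) Let $k=2m$. Take a clique on $u_1,\dots,u_m$ with weights $2/m$, and join $u_i$ to $s_{2i-1}$ and $s_{2i}$ with weight 1. The weight vector is an average of spanning trees, so $\lambda_j\ge j-1$. Divide each $u_i$ equally between its two terminals and put $y\equiv1/2$. This satisfies (1), (2), and (3) for $|I|=1$, with value $(3m-1)/2<3k/4$. □

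Section 2 fixes notation. Section 3 rounds the LP, Section 4 analyzes branching, and Section 5 combines the two into the approximation scheme.

## 2 The strong formulation with fixed terminals

We regard missing edges as edges of weight zero. For disjoint node sets, $c(A,B)$ is the weight between $A$ and $B$. The function $d(A)=c(A,V\setminus A)$ is symmetric and submodular. Merging clusters does not increase weight, so every partition with at least $k$ clusters has weight at least $\lambda_k$. To *split* a cluster is to divide it in two, and the cost of the split is the weight between the two halves. We write $t_+=\max(t,0)$.

For fixed $x$, the largest $y_{uv}$ allowed by (3) is $\sum_i\min(x_{ui},x_{vi})$, and this value satisfies (2). So a *solution* is an assignment of probability vectors $x_v$ to the nodes, with $x_{s_ii}=1$. Its cost is

$$\operatorname{cost}(x)=\sum_{uv}c_{uv}\ell_{uv},\qquad \ell_{uv}=\tfrac12\|x_u-x_v\|_1=1-\sum_i\min(x_{ui},x_{vi}).$$

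We call $\ell_{uv}$ the *length* of $uv$. Integrating edge by edge gives

$$2\operatorname{cost}(x)=\sum_{i\in K}\int_0^1 d(\{v:x_{vi}>t\})\,dt. \tag{4}$$

**Lemma 2.** *If probability vectors $x_v$ are assigned to the nodes of a tree $F$, then $\sum_i\max_v x_{vi}\le1+\ell(F)$.*

*Proof.* Direct $F$ away from a root $r$. Then $\max_vx_{vi}\le x_{ri}+\sum_{(u,v)\in F}(x_{vi}-x_{ui})_+$. Sum over $i$. □

## 3 The strong formulation is almost tight on every graph

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $k\ge C\varepsilon^{-24}$. For every graph with nonnegative weights and every choice $S$ of $k$ terminals, there is a partition $\Pi$ with*

$$|\Pi|\ge(1-\varepsilon)k\qquad\text{and}\qquad c(\Pi)\le LP(S).$$

*It can be found in time $f(\varepsilon)\,\mathrm{poly}$.*

Call $(k-|\Pi|)_+$ the *shortfall* of $\Pi$. We construct partitions whose average weight is about $LP(S)$ and whose average shortfall is small. Section 3.1 collects the troublesome part of a solution into one extra label. Section 3.2 contracts the short edges and distributes the other edges among several partitions in a balanced way. Section 3.3 uses the short edges to pay for the clusters lost by contraction.

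Put $\gamma=\varepsilon/3$ and $1/\delta=\lceil50/\gamma^3\rceil$, and choose $C$ so that $k\ge\delta^{-8}$. Let $x$ be an optimal solution, $\Lambda=LP(S)$ and $\kappa=\Lambda/k$. If $\Lambda=0$, the edges of positive weight leave the terminals in different components and we are done. Assume $\Lambda>0$.

### 3.1 A sparse solution

**Lemma 4.** *We can find either a $k$-cut of weight at most $\Lambda$ or a spanning tree of length at most $3k$.*

*Proof.* Starting from $\{V\}$, perform splits of cost at most $\kappa$ while possible. If we reach $k$ clusters, we are done.

Otherwise every split of every final cluster $Q$ costs more than $\kappa$. By the tree packing theorem of Tutte and Nash-Williams (see [15]), the weights inside $Q$ dominate $\kappa/2$ times a convex combination of spanning trees of $Q$. Hence the minimum spanning trees of the clusters have total length at most $2\Lambda/\kappa=2k$. Fewer than $k$ further edges, each of length at most 1, connect them. □

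From now on we assume that such a tree exists.

**Lemma 5.** *There are probability vectors $x'_v$ on the labels $0,1,\dots,k$, with lengths $\ell'\le\ell$, such that:*

*(a) for $i\in K$, the value $x'_{vi}$ is largest at $v=s_i$, and $\sum_{i\in K}x'_{s_ii}\ge(1-10\delta)k$;*

*(b) $d(\{v:x'_{vi}>t\})\le\kappa/\delta$ for all $i\in K$ and $t\ge0$;*

*(c) for $i\in K$, at most $\delta^{-3}$ labels of $K$ are positive somewhere on $V_i=\{v:x'_{vi}>0\}$.*

*Proof.* Say that labels $i$ and $j$, possibly equal, *overlap* if $x_{vi}>\delta$ and $x_{vj}>\delta$ for some $v$. The probability vectors $x_v\otimes x_v$ have lengths at most $2\ell$. By Lemma 2,

$$\sum_{i,j}\max_vx_{vi}x_{vj}\le1+6k\le7k.$$

So there are at most $7k/\delta^2$ ordered overlapping pairs. At most $7\delta k$ labels therefore overlap more than $\delta^{-3}$ labels.

Discard a level $t\in(0,1)$ of label $i$ in each of three cases: $t<\delta$; or $d(\{v:x_{vi}>t\})>\kappa/\delta$; or $i$ overlaps more than $\delta^{-3}$ labels. By (4), the discarded levels have total measure at most $\delta k+2\delta k+7\delta k$.

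Let $x'_{vi}$ be the measure of the retained levels of $i$ below $x_{vi}$, and put $x'_{v0}=1-\sum_{i\in K}x'_{vi}$. Both $x'_{vi}$ and $x_{vi}-x'_{vi}$ are nondecreasing functions of $x_{vi}$. This gives $\ell'\le\ell$ and (a). Each nonempty set in (b) is a retained level set of $x$. Finally, $x'_{vi}>0$ implies $x_{vi}>\delta$, which gives (c). □

Let $\mathcal P_\theta$ be the partition into components of the graph $\{uv:\ell'_{uv}\le\theta\}$. Put

$$U=\mathcal P_{\delta^2},\qquad \nu=\int_0^{\delta^2}|\mathcal P_\theta|\,d\theta.$$

Let $F$ be a minimum spanning tree for $\ell'$, and let $F_0$ consist of its edges of length at most $\delta^2$. The number $|\mathcal P_\theta|-1$ counts the edges of $F$ longer than $\theta$. Hence

$$\nu=\delta^2|U|+\ell'(F_0)\le1+\ell'(F)\le4k,\qquad |U|\le4k/\delta^2. \tag{5}$$

### 3.2 Long edges

The next lemma is the main step. It places no bound on the support of label 0.

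**Lemma 6.** *Let $U$ be a finite set and let $p,b$ be positive integers. Let $m_0,\dots,m_k:U\to\mathbb Z_{\ge0}$ satisfy $\sum_{i=0}^km_i(u)\ge p$ for all $u$. Suppose that for each $i\in K$ the function $m_i$ is nonzero on at most $b$ elements and attains its maximum at $r_i$. Put*

$$\Delta=\sum_{u\in U}\sum_{i=0}^km_i(u)-\sum_{i\in K}m_i(r_i)-p(|U|-k).$$

*Then there are partitions $\Pi_1,\dots,\Pi_p$ of $U$ such that:*

*(a) each pair $uv$ is separated by at most $\big(p-\sum_{i=0}^k\min(m_i(u),m_i(v))\big)_+$ of them;*

*(b) their total shortfall is at most $\Delta+p(1+pb)$.*

*Proof.* We build graphs $H_1,\dots,H_p$ on $U$, and $\Pi_a$ will consist of the components of $H_a$. Initially $H_a$ is the clique on $B_a=\{u:m_0(u)\ge a\}$.

Each label $i\in K$ has an ordering of $\{1,\dots,p\}$, chosen below. Process the sets $Z=\{u:m_i(u)\ge t\}$ for $i=1,\dots,k$ and $t=1,\dots,m_i(r_i)$. Add each pair in $Z$ to the first graph, in the ordering of $i$, that does not yet contain it. If every graph contains it, do nothing.

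Property (a) holds for any orderings. Moreover, the final placement of a pair depends only on the orderings of the labels whose supports contain it. Changing the ordering of one label thus affects only pairs within a set of $b$ elements, and changes each $|\Pi_a|$ by at most $b$.

*Claim. If $J\subseteq\{1,\dots,p\}$ precedes its complement in every ordering, then $\sum_{a\notin J}(k-|\Pi_a|)\le\Delta$.*

*Proof of Claim.* Let $\operatorname{rk}$ be the rank in the graphic matroid, so that $|\Pi_a|=|U|-\operatorname{rk}H_a$. Processing $Z$ amounts to starting with the clique $A$ on $Z$ and replacing $(H_a,A)$ by $(H_a\cup A,H_a\cap A)$ for each $a$ in order. By submodularity, no replacement increases $\operatorname{rk}H_a+\operatorname{rk}A$. Let $A_Z$ be what remains of $A$ after the indices in $J$. Then

$$\sum_{a\notin J}\operatorname{rk}H_a\le\sum_{a\notin J}|B_a|+\sum_Z\operatorname{rk}A_Z.$$

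Let $u\notin\{r_1,\dots,r_k\}$ and $g(u)=|\{a\in J:u\notin B_a\}|$. At least $(p-m_0(u))_+\ge g(u)$ of the processed sets contain $u$. Suppose $Z$ is among the first $g(u)$ of these. When $Z$ is processed, every pair $uv$ is still missing from some $H_a$ with $a\in J$. So $u$ is isolated in $A_Z$.

Each $Z$ also contains some $r_i$. Hence $\operatorname{rk}A_Z$ is at most $|Z|-1$ minus the number of these isolated elements. Furthermore,

$$\sum_{u\notin\{r_1,\dots,r_k\}}g(u)\ge\sum_{a\in J}(|U|-|B_a|-k).$$

It follows that

$$\sum_{a\notin J}\operatorname{rk}H_a\le\sum_{a=1}^p|B_a|+\sum_Z(|Z|-1)-|J|(|U|-k)\le\Delta+(p-|J|)(|U|-k).$$

This is the claim. ♢

We choose the orderings by a fixed point argument, so that graphs ending with more components come first. For $q\in[0,|U|]^p$ and $\omega\in(0,1)$, let label $i$ order the indices $a$ by decreasing

$$\left\lfloor(p+1)q_a+\frac{i-\omega}{k}\right\rfloor,$$

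with ties broken by index. Let $\Psi(q)_a$ be the mean of $|\Pi_a|$ for uniform $\omega$. For fixed $q$ and almost every $\omega$, the orderings are locally constant in $q$. So $\Psi$ is continuous, and Brouwer's theorem gives a $q$ with $\Psi(q)=q$.

The interval $[k-1,k]$ contains an open interval of length $1/(p+1)$ containing no $q_a$. Let $J$ consist of the indices with $q_a$ above this open interval. Then $J$ precedes its complement in every ordering, for every $\omega$. Averaging the claim gives $\sum_{a\notin J}(k-q_a)\le\Delta$. Since $q_a\le k$ outside $J$ and $q_a\ge k-1$ on $J$,

$$\sum_a(k-q_a)_+\le\Delta+p.$$

Each function $t\mapsto\lfloor(p+1)q_a+t\rfloor$ jumps at most once on $(0,1)$. So at most $p$ labels have an ordering that depends on $\omega$. For every $\omega$ we thus have $|\Pi_a|\ge q_a-pb$, which proves (b). □

We apply Lemma 6 to $U=\mathcal P_{\delta^2}$, with

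$$N=\delta^{-4},\qquad p=(1-\delta^2)N,\qquad b=\delta^{-3}.$$

For $Q\in U$ put $\xi_{Qi}=\max_{v\in Q}x'_{vi}$. Lemma 2, applied to each component of $F_0$, and (5) give

$$\sum_{Q\in U}\sum_{i=0}^k\xi_{Qi}\le|U|+\ell'(F_0)=(1-\delta^2)|U|+\nu\le5k/\delta^2. \tag{6}$$

For $i\in K$, let $\beta_i$ be the $(b+1)$-st largest of the numbers $\xi_{Qi}$, or 0 if $|U|\le b$. By (6), $\sum_i\beta_i\le5\delta k$. Define

$$m_i(Q)=\big\lceil N(\xi_{Qi}-\beta_i)_+\big\rceil\quad(i\in K),\qquad m_0(Q)=\Big\lceil N\Big(\xi_{Q0}+\sum_{i\in K}\min(\xi_{Qi},\beta_i)\Big)\Big\rceil.$$

Let $r_i$ be the member of $U$ containing $s_i$. The hypotheses of Lemma 6 hold. For $u\in Q$ and $v\in Q'$,

$$\sum_{i=0}^k\min(m_i(Q),m_i(Q'))\ge N\sum_{i=0}^k\min(\xi_{Qi},\xi_{Q'i})\ge N(1-\ell'_{uv}).$$

Regarding the $\Pi_a$ as partitions of $V$, we obtain

$$\sum_ac(\Pi_a)\le N\sum_{uv}c_{uv}(\ell'_{uv}-\delta^2)_+. \tag{7}$$

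The ceilings add at most $|U|+bk\le2\delta kN$ in total, and $\sum_{i\in K}m_i(r_i)\ge(1-15\delta)kN$. So (6) gives $\Delta\le N(\nu+17\delta k)$. Since $1+pb\le2\delta k$, the total shortfall is at most $N(\nu+19\delta k)$.

The fixed point need not be computed. In the proof of Lemma 6, the labels fall into at most $p+1$ consecutive blocks, each using a single ordering. Round the block boundaries down to multiples of $\lfloor\delta^8k\rfloor$. This changes each $|\Pi_a|$ by at most $pb\delta^8k\le\delta k$. The number of choices of such boundaries and of orderings is bounded in terms of $\delta$ alone. By trying them all, we find partitions satisfying (7) and

$$\sum_a(k-|\Pi_a|)_+\le N(\nu+20\delta k). \tag{8}$$

### 3.3 Short edges

For small $\theta$, the partition $\mathcal P_\theta$ may have far more than $k$ clusters. We show that they can be bought in small lots. Put

$$\Gamma_\theta=c(\mathcal P_\theta)+2\Lambda/\delta+4\delta\kappa|\mathcal P_\theta|.$$

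**Lemma 7.** *Suppose that $|\mathcal P_\theta|\ge2k$ and that $\mathcal P_\theta$ refines a partition $\Pi$ with $|\Pi|\le k$. For $0\le h\le k$, we can increase the number of clusters of $\Pi$ by at least $h-\delta^{-5}$, at an additional weight of at most $h\Gamma_\theta/(|\mathcal P_\theta|-k)$.*

*Proof.* Choose a representative node in each cluster of $\mathcal P_\theta$. The representatives have distinct vectors $(x'_{v1},\dots,x'_{vk})$.

Divide $V$ into the *cells* $V_i\setminus\bigcup_{j<i}V_j$ for $i\in K$, and one remaining cell. The remaining cell contains at most one representative. By Lemma 5(b), this division has weight at most $k\kappa/\delta=\Lambda/\delta$.

Suppose a cell contains $m>\delta^{-5}$ representatives. By Lemma 5(c), at most $\delta^{-3}$ of the coordinates $1,\dots,k$ are nonzero on it. Take a median of the representatives in each of these coordinates. At most one representative equals the median in all of them. So in some coordinate $j$, at least $(m-1)\delta^3/2\ge\delta^{-2}/2$ representatives, and at most $m/2$, lie strictly on one side of the median.

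A set $\{v:x'_{vj}>t\}$ with $t\ge0$ therefore splits the cell, at cost at most $\kappa/\delta$, into two cells with at least $\delta^{-2}/2$ representatives each. After at most $2\delta^2|\mathcal P_\theta|$ such splits, every cell contains at most $\delta^{-5}$ representatives.

The *price* of a cell $X$ is $d(X)$ plus the weight of the edges inside $X$ cut by $\mathcal P_\theta$. The prices sum to at most $\Gamma_\theta$. Mark one representative in each cluster of $\Pi$. The *value* of a cell is its number of unmarked representatives. The values sum to at least $|\mathcal P_\theta|-k\ge h$.

Sort the cells of positive value by increasing price per unit value, and select the longest initial segment of value at most $h$. Its value is at least $h-\delta^{-5}$, and its price is at most $h\Gamma_\theta/(|\mathcal P_\theta|-k)$.

Cut each selected cell out of $\Pi$ and divide it according to $\mathcal P_\theta$. The added weight is at most the total price of the selected cells. The marked representatives and the selected unmarked ones now all lie in different clusters. □

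### 3.4 Proof of Theorem 3

An edge cut by $\mathcal P_\theta$ has $\ell'_{uv}>\theta$. With (5), this gives

$$\int_0^{\delta^2}\Gamma_\theta\,d\theta\le\sum_{uv}c_{uv}\min(\ell'_{uv},\delta^2)+18\delta\Lambda. \tag{9}$$

Let $\nu'$ be the integral of $|\mathcal P_\theta|-k$ over those $\theta\in[0,\delta^2]$ with $|\mathcal P_\theta|\ge2k$. Then $\nu'\ge\nu-2\delta^2k$.

If $\nu'=0$, leave the $\Pi_a$ unchanged. Otherwise, for one of these $\theta$, the ratio $\Gamma_\theta/(|\mathcal P_\theta|-k)$ is at most the left side of (9) divided by $\nu'$. Choose numbers $0\le h_a\le(k-|\Pi_a|)_+$ whose sum is the smaller of $N\nu'$ and the total shortfall. Apply Lemma 7 with this $\theta$ and $h=h_a$ to each $\Pi_a$ with $h_a>0$.

In both cases, (7)–(9) show that the resulting $p$ partitions have total weight at most $(1+18\delta)N\Lambda$. Their total shortfall is at most

$$N(20\delta k+2\delta^2k+\delta^{-5})\le22\delta kN.$$

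At least $(1-23\delta/\gamma)N$ of them therefore have shortfall at most $\gamma k$. One of these has weight at most

$$\frac{1+18\delta}{1-23\delta/\gamma}\,\Lambda\le\frac{\Lambda}{1-\gamma^2}.$$

Merge its clusters until exactly $\lceil(1-\gamma)k\rceil$ remain. Then merge $\lceil\gamma k\rceil+1$ uniformly chosen clusters into one. Each cut edge becomes uncut with probability at least $\gamma^2$. So some choice has weight at most $\Lambda$, and it can be found by conditional expectations. At least $(1-2\gamma)k-1\ge(1-\varepsilon)k$ clusters remain.

Apart from the enumeration preceding (8), every step takes polynomial time. □

## 4 Bounded branching closes the gap

A *fixing* consists of disjoint sets $S_i\ni s_i$, and imposes $x_{vi}=1$ for $v\in S_i$. The other nodes are *free*. To *branch* on a free node is to create $k$ children, one for each label it can receive.

**Theorem 8.** *Consider any graph with nonnegative weights and any $k$ terminals. Starting from $S_i=\{s_i\}$, there is a branching tree of depth $O(k\log k)$, with $k^{O(k)}$ leaves, such that (1)–(3) has value at least $\lambda_k$ at every leaf. Moreover, a $k$-cut of weight at most $\mu(S)$ can be found in time $k^{O(k)}\,\mathrm{poly}$.*

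Fix $0<\lambda\le\lambda_k$, and in this section put $\kappa=\lambda/k$. We construct a tree whose leaves have LP value at least $\lambda$. Sections 4.1 and 4.2 reduce the problem to half-integral solutions. Section 4.3 reduces these to a single odd cycle of labels and removes them.

### 4.1 Branching on isolating cuts

While some nonempty set $Z$ of free nodes has $d(Z)<\kappa$, branch on a node of $Z$. This happens fewer than $k-1$ times on any path of the tree. Otherwise $k-1$ such sets would separate $s_1$ and the $k-1$ branching nodes pairwise, giving a $k$-cut of weight less than $\lambda$. From now on,

$$d(Z)\ge\kappa\quad\text{for every nonempty set $Z$ of free nodes.} \tag{10}$$

An *$i$-set* contains $S_i$ and no other fixed node. Let $a_i$ be the least value of $d$ on an $i$-set, and put $A=\sum_ia_i$. Branching never decreases $a_i$, and by (4) the LP value is at least $A/2$.

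The next two lemmas adapt the uncrossing arguments of Goldschmidt and Hochbaum [9] and of Chandrasekaran and Chekuri [3].

**Lemma 9.** *Let $Z_1,\dots,Z_p\subseteq V$ with $p\ge2$. Let $P_j$ consist of the nodes lying only in $Z_j$, and $U_t$ of the nodes lying in at least $t$ of the sets. Then*

$$\sum_jd(P_j)+\sum_{t=3}^pd(U_t)\le\sum_jd(Z_j).$$

*Proof.* Suppose the ends of an edge lie in $a$ and $b$ of the sets, with $a\le b$. If $b\le1$, both sides count the edge equally often. Otherwise the right side counts it at least $b-a$ times. The left side counts it $b-2$, $b-1$ or $b-a$ times, according as $a=0$, $a=1$ or $a\ge2$. □

**Lemma 10.** *Every $i$-set $R$ contains a set $W$ of at most $2d(R)/\kappa$ free nodes such that $d(Z)\ge d(R)$ whenever $S_i\cup W\subseteq Z\subseteq R$.*

*Proof.* The set $R\setminus S_i$ satisfies the last condition. Take an inclusion-minimal subset $W=\{w_1,\dots,w_p\}$ that does. For each $j$ there is a set $Z_j$ with

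$$S_i\cup(W-w_j)\subseteq Z_j\subseteq R-w_j,\qquad d(Z_j)<d(R).$$

If $p=1$, then $\kappa\le d(R\setminus Z_1)<2d(R)$. If $p\ge2$, apply Lemma 9 to the complements of the $Z_j$. Each $P_j$ consists of free nodes and contains $w_j$. For $3\le t\le p$, the complement of $U_t$ lies between $S_i\cup W$ and $R$. Hence $p\kappa+(p-2)d(R)<p\,d(R)$. □

For $0<\alpha\le1/4$, let $Y_i$ be the union of the $i$-sets $Z$ with $d(Z)\le a_i+\alpha\kappa$. The *list* of a node is $L(v)=\{i:v\in Y_i\}$. Fixing $v$ to a label outside its list increases $A$ by more than $\alpha\kappa$.

**Lemma 11.** *(a) $(1-2\alpha)d(Y_i)\le a_i$.*

*(b) Every list has at most two labels.*

*(c) If no list is empty, then $\sum_id(Y_i)\ge2\lambda$.*

*Proof.* (a) Apply Lemma 10 to $Y_i$. Let $Z$ be the union of a minimum $i$-set and, for each $w\in W$, one of the sets defining $Y_i$ that contains $w$. By submodularity,

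$$d(Y_i)\le d(Z)\le a_i+|W|\alpha\kappa\le a_i+2\alpha d(Y_i).$$

(b) Suppose defining sets for three labels $i,j,l$ have a common node. Their intersection consists of free nodes, and their private parts are an $i$-set, a $j$-set and an $l$-set. Lemma 9 and (10) give $\kappa\le3\alpha\kappa$, a contradiction.

(c) Labeling each node by $\min L(v)$ gives one $k$-cut, and labeling by $\max L(v)$ gives another. Together they cut an edge $uv$ at most $|L(u)\triangle L(v)|$ times. So their total weight is at most $\sum_id(Y_i)$. □

Put $g=1-A/(2\lambda)$. While $g>1/(200k^3)$, take $\alpha=g/4$. By Lemma 11(a), $\sum_id(Y_i)<2\lambda$, so some list is empty. Branch on that node. In every child, $g$ is at most $1-1/(8k)$ times its previous value. This phase therefore has depth $r=O(k\log k)$.

By Lemma 11(b) with $\alpha=1/4$, all but at most two children of any branching increase $A$ by more than $\kappa/4$. Such an increase occurs at most $8k$ times on a path. So each run of this phase has at most $3^rk^{8k}=k^{O(k)}$ leaves.

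### 4.2 Two labels per node suffice

Consider a fixing at the end of this phase. If $A\ge2\lambda$, we are done. Otherwise take $\alpha=1/(100k^2)$, so that $2\lambda-A\le\alpha\kappa$, and keep the resulting lists from now on. Any descendant that fixes a node outside its list has LP value at least $\lambda$. If some list is empty, one more branching suffices. So assume that every list has one or two labels.

Let $R_i$ be the set of nodes with list $\{i\}$, which is an $i$-set. For a pair $e$ of labels, let $T_e$ be the set of nodes with list $e$. Call an edge $uv$ *regular* if $|L(u)\cup L(v)|\le2$, and put $\eta=\kappa/(40k)$.

In $\sum_id(Y_i)-\sum_id(R_i)$, a regular edge has coefficient 0 and any other edge has coefficient at least 2. By Lemma 11(a),

$$A\le\sum_id(R_i)\le\sum_id(Y_i)\le A+5\alpha\lambda=A+2\eta.$$

So the irregular edges have total weight at most $\eta$. Let $W$ be the union of the sets given by Lemma 10 for $R_1,\dots,R_k$. Then $|W|\le5k$.

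A *list solution* is a half-integral solution in which every $x_v$ is supported on $L(v)$.

**Lemma 12.** *Suppose a descendant fixes all nodes of $W$ and fixes no node outside its list. Then its LP has an optimal solution that is a list solution.*

*Proof.* We modify an optimal solution in three steps. None changes a fixed node or increases the cost.

First, for each $i$ in turn, give label $i$ to all of $R_i$. Put $b_v=1-x_{vi}$ and $X_t=\{v\in R_i:b_v>t\}$. An edge inside $R_i$ loses length at least $|b_u-b_v|$. An edge leaving $R_i$ at $u$ gains at most $b_u$. The change in cost is thus at most

$$\int_0^1\big(d(R_i)-d(R_i\setminus X_t)\big)\,dt,$$

which is nonpositive by the choice of $W$.

Second, let $b_v$ now be the mass of $x_v$ outside $L(v)$, and let $\beta=\max_vb_v$. Move this mass to $\min L(v)$ to obtain $x'$, and to $\max L(v)$ to obtain $x''$. If $L(u)\cup L(v)\subseteq\{i,j\}$, then

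$$\ell'_{uv}+\ell''_{uv}=|x_{ui}-x_{vi}|+|x_{uj}-x_{vj}|\le2\ell_{uv}-|b_u-b_v|.$$

For an irregular edge, $\ell'_{uv}+\ell''_{uv}\le2\ell_{uv}+4\beta\le2\ell_{uv}-|b_u-b_v|+5\beta$. By (10),

$$\sum_{uv}c_{uv}|b_u-b_v|=\int_0^\beta d(\{v:b_v>t\})\,dt\ge\beta\kappa\ge5\beta\eta.$$

So one of $x'$ and $x''$ is optimal.

Third, we use the usual half-integral rounding for binary choices (compare [11]). For uniform $t\in(0,1)$, apply $\rho(s)=\frac12(\mathbf 1[s>t]+\mathbf 1[s\ge1-t])$ to every coordinate. We have $\rho(0)=0$ and $\rho(s)+\rho(1-s)=1$, so the result is a list solution. Since $\rho$ is monotone and $\rho(s)$ has mean $s$, the expected cost is unchanged. □

### 4.3 Half-integral solutions

The first part of Theorem 8 now follows by branching on all nodes of $W\cup W'$, where $W'$ is given by the next proposition.

**Proposition 13.** *There is a set $W'$ of at most $2k$ free nodes such that every list solution of cost less than $\lambda$ is fractional at some node of $W'$.*

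*Proof.* Call a list solution of cost less than $\lambda$ *bad*. For $e=\{i,j\}$ with $i<j$, and $X\subseteq T_e$, put

$$f_e(X)=c\big(R_i\cup X,\ R_j\cup(T_e\setminus X)\big),\qquad h_e=\min_Xf_e(X),\qquad\Theta=\sum_eh_e.$$

Choosing a minimizer for each $e$ gives a $k$-cut, so $\lambda\le\Theta+\eta$.

A list solution is described by the sets $A_e=\{v\in T_e:x_{vi}=1\}$ and $B_e=\{v\in T_e:x_{vi}\ge\frac12\}$. Its cost on regular edges is $\frac12\sum_e(f_e(A_e)+f_e(B_e))\ge\Theta$. So we may assume $\Theta<\lambda$. Call $X\subseteq T_e$ *light* if $f_e(X)\le h_e+2\eta$. In a bad solution, all $A_e$ and $B_e$ are light.

In a bad solution, the pairs $e$ with $A_e\ne B_e$ contain an odd cycle. Otherwise they form a bipartite graph on $K$. Rounding all fractional nodes toward one side, or all toward the other, would give two $k$-cuts of average weight $\operatorname{cost}(x)<\lambda$.

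Let $H$ be the graph on $K$ formed by the pairs having at least two light sets. If $H$ is bipartite, take $W'=\emptyset$. Otherwise let $C$ be an odd cycle of $H$, of length $q$.

**Step 1: an exchange inequality.** Choose a set $M\subseteq H$. For each pair $e\notin M$ choose $t_e+1$ light sets, using a minimizer when $t_e=0$. Suppose $t=\sum_et_e\ge1$.

Build a partition as follows. For $e=\{i,j\}\notin M$ with $i<j$, the nodes of $T_e$ in all chosen sets join $R_i$, and those in none join $R_j$. The other nonempty atoms of the chosen sets become *new* clusters. For $e=\{i,j\}\in M$, merge $R_i$, $T_e$ and $R_j$.

If there are at least $\operatorname{rk}M$ new clusters, the partition has at least $k$ clusters, so its weight exceeds $\Theta$. Its weight is at most $\eta$ plus the sum of $f_e$ over the chosen sets. Hence

$$\sum_{e\in M}h_e<\sum_{e\notin M}t_e(h_e+5\eta). \tag{11}$$

Let $h=\min_{e\in H}h_e$. Distinct light sets $X,X'$ of $e$ give $\kappa\le d(X\triangle X')\le2h_e+5\eta$, so $h\ge10k\eta$. Apply (11) with $M=\{e\}$ and two light sets of another pair attaining $h$. This shows that $h_e\le h+5\eta$ for all $e\in H$. Thus (11) gives $|M|h<t(h+10\eta)$, and so

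$$|M|\le t\quad\text{if $1\le t\le k$ and there are at least $\operatorname{rk}M$ new clusters.} \tag{12}$$

**Step 2: reduction to the cycle.** The light sets of each $e\in H$ form a chain. Indeed, two incomparable ones give two new clusters with $t=1$. Taking two edges of $C-e$ as $M$ would contradict (12).

Call the differences of consecutive light sets *layers*. The pairs outside $C$ have fewer than $q-1$ layers in total. Otherwise we could choose subchains giving $q-1$ new clusters with $t=q-1$, and $M=C$ would contradict (12).

Put one node of each of these layers into $W'$. Let $x$ be a bad solution that is integral at those nodes. Then $A_e=B_e$ outside $C$, and consequently $A_e\ne B_e$ on every edge of $C$.

**Step 3: two $k$-cuts from the cycle.** Rename the labels so that $C=(1,\dots,q)$, with indices modulo $q$. Write

$$T_i=T_{\{i,i+1\}},\quad A_i=\{v\in T_i:x_{vi}=1\},\quad B_i=\{v\in T_i:x_{vi}\ge\tfrac12\},\quad F_i=B_i\setminus A_i.$$

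For $j\in K$ let $X_j=\{v:x_{vj}=1\}$. We claim that

$$c(X_{i-1},X_i)+c(X_i,X_{i+1})<c(F_{i-1},F_i)\qquad(i=1,\dots,q). \tag{13}$$

By symmetry let $i=q=2m+1$. Start from the partition into all the sets $X_j$ and $F_j$. Obtain $\Pi'$ by merging $F_m,X_{m+1},\dots,F_{q-1},X_q$. Obtain $\Pi''$ by merging instead $X_q,F_q,X_1,\dots,X_m,F_m$. Each merger joins $q+1$ of the $k+q$ sets, so both partitions are $k$-cuts.

Every edge of length $1/2$ lies within some $F_{j-1}\cup X_j\cup F_j$. It is uncut in $\Pi'$ or in $\Pi''$, unless it joins $F_{q-1}$ to $F_q$. The edges from $X_q$ to $X_{q-1}\cup X_1$ have length 1 and are uncut in one of the two partitions. Therefore

$$2\lambda\le c(\Pi')+c(\Pi'')\le2\operatorname{cost}(x)+c(F_{q-1},F_q)-c(X_{q-1},X_q)-c(X_q,X_1).$$

This proves (13).

**Step 4: one node per edge of the cycle.** By Step 2 we can order each $T_i$, independently of $x$, so that $A_i$ and $B_i$ are initial segments. For initial segments $P\subseteq T_{i-1}$ and $Q\subseteq T_i$, define

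$$\begin{aligned}\phi_i(|P|,|Q|)&=c(P,Q)-c(T_{i-1}\setminus P,\,T_i\setminus Q)\\&=c(P,T_i)+c(T_{i-1},Q)-c(T_{i-1},T_i).\end{aligned}$$

Extend $\phi_i$ to real arguments by linear interpolation in each variable. It is nondecreasing in both. Since $A_i\subseteq X_i$ and $T_i\setminus B_i\subseteq X_{i+1}$, inequality (13) gives

$$\phi_i(|A_{i-1}|,|A_i|)<0<\phi_i(|B_{i-1}|,|B_i|). \tag{14}$$

We have $\phi_i(\cdot,0)\le0\le\phi_i(\cdot,|T_i|)$. By the Poincaré–Miranda theorem, there are $\tau_i\in[0,|T_i|]$ with $\phi_i(\tau_{i-1},\tau_i)=0$ for all $i$. The integers $p_i=\max(1,\lceil\tau_i\rceil)$ then satisfy

$$\phi_i(p_{i-1}-1,p_i-1)\le0\le\phi_i(p_{i-1},p_i). \tag{15}$$

Add the $p_i$-th node of each $T_i$ to $W'$. If $x$ is integral at all these nodes, then for each $i$ either $|A_i|\ge p_i$ or $|B_i|\le p_i-1$. Since $q$ is odd, two consecutive indices satisfy the same alternative. Then (14) contradicts (15). □

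### 4.4 The algorithm

Each step of the construction takes polynomial time. The sets violating (10), the lists, and the minimal sets of Lemma 10 are found by minimum cut computations. To find light sets, minimize $f_e$ with at most one prescribed member and at most one prescribed nonmember, in all possible ways. This yields two incomparable light sets if any exist, and all light sets otherwise. Integers satisfying (15) are found by dynamic programming around the cycle.

The assumption $\lambda\le\lambda_k$ was used only to bound the weights of explicitly constructed partitions with at least $k$ clusters. So we may run the construction for any integer $\lambda>0$ and solve the LPs at the leaves. If a step fails, or a leaf has value less than $\lambda$, one of those partitions gives a $k$-cut of weight less than $\lambda$. Otherwise the tree proves that $\mu(S)\ge\lambda$.

Binary search finds an integer $\lambda\le\mu(S)$ together with a $k$-cut of weight less than $\lambda+1$. This completes the proof of Theorem 8. □

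## 5 An approximation scheme for arbitrary $k$

**Theorem 14.** *Given a graph with nonnegative integer weights, $k$ terminals $S$ and $\varepsilon>0$, a $k$-cut of weight at most $(1+\varepsilon)\mu(S)$ can be found in time $f(\varepsilon)\,\mathrm{poly}$. The $k$-cut need not separate the terminals.*

*Proof.* We first make the very cheap splits, so that the clusters lost in Theorem 3 can be restored at small relative cost. Assume that $1/\varepsilon\ge2$ is an integer. Let $\Pi^*$ be a multiway cut of weight $\mu=\mu(S)$, and write $\wedge$ for common refinement.

Starting from $\{V\}$, repeatedly perform a cheapest split. Saran and Vazirani [14] showed that the first $k-1$ splits cost at most $2\lambda_k\le2\mu$ in total. Let $\sigma^*$ be the largest cost among them. We may assume $\sigma^*>0$.

Let $\mathcal Q_\sigma$ be the partition at the first moment when no split of cost at most $\sigma$ remains. It has two properties.

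(i) If $\mathcal R$ refines $\mathcal Q_\sigma$, then $\sigma(|\mathcal R|-|\mathcal Q_\sigma|)\le2(c(\mathcal R)-c(\mathcal Q_\sigma))$. Indeed, each proper piece of a cluster has weight more than $\sigma$ to the rest of that cluster.

(ii) A set meeting two clusters of $\mathcal Q_\sigma$ can be split at cost at most $\sigma$ without separating two nodes of one cluster. Use the first greedy split that divides the set.

For $\sigma<\sigma^*$ we have $|\mathcal Q_\sigma|<k$ and $c(\mathcal Q_\sigma)\le2\mu$. Among the values $\sigma=\varepsilon^j\sigma^*$ with $2\le j\le1/\varepsilon+1$, choose one minimizing $c(\mathcal Q_{\sigma/\varepsilon})-c(\mathcal Q_\sigma)$. This difference is at most $2\varepsilon\mu$. Put

$$\mathcal Q=\mathcal Q_\sigma,\qquad\mathcal Q^+=\mathcal Q_{\sigma/\varepsilon},\qquad P=|\Pi^*\wedge\mathcal Q|-|\mathcal Q|.$$

By (i),

$$\sigma P\le\sigma\big(|\Pi^*\wedge\mathcal Q^+|-|\mathcal Q^+|\big)+\sigma\big(|\mathcal Q^+|-|\mathcal Q|\big)\le2\varepsilon\mu+4\varepsilon\mu.$$

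By (ii), $\Pi^*$ can be refined to $\Pi^*\wedge\mathcal Q$ by at most $P$ splits, each of cost at most $\sigma$. Hence $c(\Pi^*\wedge\mathcal Q)\le(1+6\varepsilon)\mu$.

Let $G'$ be the disjoint union of the subgraphs induced by the clusters of $\mathcal Q$ that contain at least two terminals. It has $k'$ terminals, where $2\le k'\le2P$. It has a multiway cut of weight at most $c(\Pi^*\wedge\mathcal Q)-c(\mathcal Q)$.

Put $\rho=\varepsilon^{1/\varepsilon+1}$. We can find a partition of $G'$ of no greater weight with at least $(1-\rho)k'$ clusters. Use Theorem 3 if $k'\ge C\rho^{-24}$, and Theorem 8 otherwise. Both take time $f(\varepsilon)\,\mathrm{poly}$.

Add the remaining clusters of $\mathcal Q$, of which there are at least $k-k'$. The resulting partition of $V$ has weight at most $(1+6\varepsilon)\mu$ and shortfall at most $\rho k'$. Since $|\mathcal Q_{\sigma^*}|\ge k$, property (ii) lets us add each missing cluster at cost at most $\sigma^*$. The total added cost is at most

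$$\rho k'\sigma^*\le2P\sigma\le12\varepsilon\mu.$$

After merging any surplus clusters, we have a $k$-cut of weight at most $(1+18\varepsilon)\mu$. Rescaling $\varepsilon$ completes the proof. □

We have not optimized the exponent in Theorem 3, and we know of no instance with $LP(S)<\lambda_{k-1}$. We also leave open whether a $k$-cut of weight at most $\mu(S)$ can be found in polynomial time when $k$ is part of the input.
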